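# Estimation of 1/f Noise with Integer Valued Innovations: A Staircase of Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the spectral exponent $\gamma$ of a $1/f^\gamma$ process can be estimated from $N$ samples corrupted by Gaussian white noise, when the process obeys the fractional differencing model, starts from rest, and is driven by integers. The innovations are i.i.d. with zero mean, known variance and finite fourth moment. The gain and noise level are unknown, and $\gamma$ has a known upper bound. For $\gamma<1$ the optimal (locally minimax) error has the usual order $N^{-1/2}$. However, for each integer $m\geq1$ and at every noise level, it has order $N^{-\gamma/2}$ when $2m-1<\gamma\leq2m$, and order $N^{-m}$ when $2m\leq\gamma<2m+1$. These rates are attained by an explicit $O(N\log N)$ estimator. When $2m-1<\gamma<2m$ this estimator is asymptotically mixed Gaussian, and is efficient even among estimators that are told the innovations. Odd integer values of $\gamma$ are not covered.

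## 1 Introduction

A basic problem in the study of $1/f$ noise is to estimate its spectral exponent $\gamma$ from noisy measurements. Wornell and Oppenheim [26] proposed a wavelet based maximum likelihood method for this purpose. Ninness [22] analysed it, concluded that it fails for $\gamma>1$, and raised the wider question of how difficult the problem is for an arbitrary estimator.

For Gaussian processes much of the answer is now known. The non-Gaussian model mentioned in [22] is that of fractional differencing, and for this model too the standard theory yields errors of order $N^{-1/2}$ from a record of length $N$. Discrete innovations are known to permit faster estimation of a linear filter from exact measurements, but for stable filters the rate returns to $N^{-1/2}$ once noise is added.

This paper shows that for $1/f$ processes with integer innovations, such as binary symbols or net counts of arriving and departing carriers, the situation changes at $\gamma=1$. Beyond this point no fixed amount of Gaussian white noise conceals the integers. Under the assumptions of §2, the optimal error has order $N^{-\rho}$, with $\rho$ as follows.

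| Range of $\gamma$ | $(0,1)$ | $(1,2]$ | $[2,3)$ | $(3,4]$ | $[4,5)$ | $\cdots$ |
|---|---|---|---|---|---|---|
| $\rho$ | $1/2$ | $\gamma/2$ | $1$ | $\gamma/2$ | $2$ | $\cdots$ |

The exponent rises, stalls, and then jumps by one half at $\gamma=3,5,\ldots$. In the interior of the rising sections, blind estimation is asymptotically as accurate as estimation with the input known, including the constant. In the interior of the flat sections with $\gamma>2$, it is worse by a power of $N$, whatever the distribution of the integers. The proof of this last fact uses Prouhet's sequences to imitate a continuous perturbation of the input by integer ones.

## 2 Modelling of 1/f Processes

Barnes and Allan [2] modelled flicker noise as a fractional integral of white noise, started at time zero. The discrete time counterpart is the fractional differencing model [13, 15]. With $q^{-1}$ the backward shift and $d=\gamma/2>0$, the observations are

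$$y_k=\alpha x_k+\sigma w_k,\qquad (1-q^{-1})^dx_k=\varepsilon_k,\qquad k=1,\ldots,N, \tag{1}$$

where $x_k=0$ for $k\leq0$. The unknown parameter is $\theta=[\alpha,\gamma,\sigma]$, with $\alpha,\sigma>0$.

**Assumptions.** *The $\varepsilon_k$ are i.i.d. and integer valued, with zero mean, known variance $\sigma_\varepsilon^2>0$ and finite fourth moment. The $w_k$ are i.i.d. $\mathcal N(0,1)$ and independent of $\{\varepsilon_k\}$. An integer $p>d$ is known.*

It is convenient to write (1) in matrix form. Let $(1-z)^{-a}=\sum_{j\geq0}\psi_j(a)z^j$. For a record of length $n$, let $J^a$ be the $n\times n$ lower triangular matrix with entries $\psi_{k-l}(a)$. Then

$$x=J^d\varepsilon,\qquad J^aJ^b=J^{a+b},\qquad J^a=e^{a\Lambda},$$

where $\Lambda$ has entries $1/(k-l)$ for $k>l$ and zero otherwise. The matrix $J^1$ forms partial sums. Define also

$$D_1\triangleq I,\qquad D_2\triangleq\Lambda-(\log n)I .$$

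All these matrices commute, and each can be applied in $O(n\log n)$ operations by the FFT.

In what follows $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the maximum norm, and $\|\cdot\|$ the Euclidean operator norm. The letter $C$ denotes constants that do not depend on the record length.

## 3 Estimation of 1/f Processes

For stationary Gaussian processes, approximate and exact maximum likelihood estimates converge at rate $N^{-1/2}$ [6, 4]. The approximate method retains this rate for non-Gaussian linear processes [11], and the same rate holds over the whole non-stationary range [16]. For innovations with a smooth density, efficiency theory is developed in [14, 23], again at rate $N^{-1/2}$. Semiparametric estimation in additive noise, which is slower, is studied in [17].

Another line of work keeps the observation interval fixed and refines the sampling. Optimal Gaussian rates in that setting are given in [12], and continuous observations are treated in [3]. The analysis in [22] also adds ever finer scales at a fixed noise level. (The condition $2\lambda^2<1$ obtained there, with $\lambda=2^{-\gamma}$, corresponds to $\gamma>1/2$.) The present paper instead lets the record grow at a fixed sampling period, and does not rely on these results.

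The closest work concerns discrete inputs. Davis and Rosenblatt [5] and Gamboa and Gassiat [7] obtain faster than usual convergence from noise free data. Gassiat and Gautherat [10] treat summable filters with noisy outputs and obtain the rate $N^{-1/2}$. Neither setting covers a fractional integrator observed in noise.

An ordinary $N^{-1/2}$ estimate will be needed as a starting point. Put

$$A(b)\triangleq\frac{\Gamma(1+2b)}{\Gamma(1+b)^2},\qquad E_j\triangleq\frac{|J^{-j}y|^2}{NA(j)},$$

and define the *pilot estimate* by solving

$$E_j=\sigma^2+\alpha^2\sigma_\varepsilon^2\frac{A(j-d)}{A(j)},\qquad j=p,\;p+1,\;p+2. \tag{2}$$

**Lemma 1** *For every $\gamma\in(0,2p)$, with probability tending to one the equations (2) have an explicit solution. Its error is $O_P(N^{-1/2})$. This does not require the innovations to be integers.*

Proof. See Appendix D. □□□

## 4 Fractional Filters and Integer Innovations

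Suppose that $\gamma$ is not an odd integer. Let $m$ be the integer nearest to $d$, and put

$$\delta\triangleq m-d\in(-\tfrac12,\tfrac12),\qquad \rho\triangleq\begin{cases}1/2&;\ m=0,\\ \min(d,m)&;\ m\geq1.\end{cases} \tag{3}$$

Filtering the data with the true parameters gives

$$T\triangleq\alpha^{-1}J^{m-d}y=S+\eta,\qquad S\triangleq J^m\varepsilon,\qquad\eta\triangleq\frac\sigma\alpha J^\delta w. \tag{4}$$

The entries of $S$ are repeated sums of integers, and so are integers. Since $\delta<1/2$, the variance of $\eta_k$ increases to a finite limit $v$. Consequently

$$\mathbf E\{\cos2\pi T_k\}\longrightarrow\kappa\triangleq e^{-2\pi^2v}>0 \tag{5}$$

at every noise level. A parameter error disturbs this coherence in proportion to $S_k$, which for $m\geq1$ grows like $k^{m-1/2}$. This is the source of the fast rates. The use of cosine sums to detect a lattice in noisy measurements goes back to Kendall's quantogram [20].

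The sign of $\delta$ explains the two kinds of behaviour. If $\delta>0$ then $\eta$ has long memory. By the reduction principle of Taqqu [24], long averages of $\sin(2\pi\eta_k)/(2\pi\kappa)$ then behave like long averages of $\eta_k$. Since $\sin2\pi\eta_k=\sin2\pi T_k$, the low frequency content of the noise is available without any innovation being identified. If $\delta<0$ then $\eta$ has little low frequency content, and the fluctuations introduced by the sine dominate. It will be shown that no estimator avoids this loss.

Related questions about when an integer constraint is visible at large scales arise in statistical mechanics, notably in the work of Garban [8] and of Garban and Sepúlveda [9].

## 5 Phase Based Estimators for 1/f Processes

Given an integer $m\geq1$, estimates $(\widehat\alpha,\widehat d)$, and the first $n$ samples, a *refinement step* is defined as follows.

1. Compute
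$$\widehat T=\widehat\alpha^{-1}J^{m-\widehat d}y,\qquad\widehat\kappa=\frac1n\sum_{k=1}^n\cos2\pi\widehat T_k,\qquad\widehat\eta_k=\frac{\sin2\pi\widehat T_k}{2\pi\widehat\kappa}.$$
2. Form $\widehat r=\widehat\alpha J^{\widehat d-m}\widehat\eta$. This stands in for the unavailable residual $y-\widehat\alpha J^{\widehat d}\varepsilon$.
3. Let $P$ be the projection that averages over $K=\lceil\log n\rceil$ consecutive blocks, whose lengths differ by at most one. Find $\Delta_1,\Delta_2$ minimising
$$|\widehat r-\Delta_1PD_1y-\Delta_2PD_2y|^2 .$$
4. Replace $\widehat d$ by $\widehat d+\Delta_2$, and $\widehat\alpha$ by $\widehat\alpha\exp(\Delta_1-\Delta_2\log n)$.

The complete estimator starts from the pilot estimate and takes $m$ to be the integer nearest to $\widehat d$. If $m=0$ it stops. Otherwise it sets $\mu=m-1/2$, takes $\tau$ to be the largest power of $1/2$ with $4\tau\leq\min(\widehat d,m)-\mu$, and sets $\nu=(\mu+\tau)/(\mu+2\tau)$. It then performs one step at each of the lengths

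$$n_j=\lfloor N^{\nu^j}\rfloor,\qquad j=j_0,\,j_0-1,\ldots,0, \tag{6}$$

where $j_0$ is the least integer with $(\mu+\tau)\nu^{j_0}\leq1/2$. It finishes with $\lceil1/(2\tau)\rceil$ further steps at length $N$.

The output is denoted by $\widehat\alpha_N$ and $\widehat\gamma_N=2\widehat d_N$, with an arbitrary value returned if any operation is undefined. With probability tending to one the number of steps is bounded, so the cost is $O(N\log N)$.

**Theorem 1** *Under the assumptions of §2, if $\gamma$ is not an odd integer then*

$$\widehat\gamma_N-\gamma=O_P(N^{-\rho}),\qquad\widehat\alpha_N-\alpha=O_P(N^{-\rho}\log N).$$

*The same error bounds hold uniformly when the true parameter ranges over $\Theta_N\triangleq\{\theta':|\theta'-\theta|\leq N^{-1/2}\}$.*

Proof. See Appendix A. □□□

On the rising sections the limiting distribution can be identified. With $B$ a standard Brownian motion, define

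$$B_d(t)\triangleq\int_0^t\frac{(t-u)^{d-1}}{\Gamma(d)}\,\mathrm dB(u),\qquad B_d^*(t)\triangleq\int_0^t\frac{(t-u)^{d-1}\log(t-u)}{\Gamma(d)}\,\mathrm dB(u),$$

$$\mathcal J_d\triangleq\min_{a\in\mathbf R}\int_0^1\big(B_d^*(t)-aB_d(t)\big)^2\,\mathrm dt .$$

**Theorem 2** *Under the assumptions of §2, if $2m-1<\gamma<2m$ for some integer $m\geq1$, then $\mathcal J_d>0$ almost surely and*

$$N^{\gamma/2}(\widehat\gamma_N-\gamma)\xrightarrow{\mathcal D}\frac{2\sigma}{\alpha\sigma_\varepsilon}\frac{Z}{\sqrt{\mathcal J_d}},$$

*where $Z\sim\mathcal N(0,1)$ is independent of $B$. Moreover, the estimator is asymptotically efficient, in the sense of the convolution theorem, in the larger experiment where $\sigma$ and $\varepsilon_1,\ldots,\varepsilon_N$ are also known.*

Proof. See Appendix B. □□□

The remaining result shows that the rates cannot be improved, so that the flat sections belong to the problem and not merely to this estimator.

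**Theorem 3** *Under the assumptions of §2, suppose that $\gamma$ is not an odd integer. There is $C<\infty$ such that for every $t\in(0,1/2]$,*

$$\liminf_{N\to\infty}\;\inf_{\widetilde\gamma}\;\sup_{\theta'\in\Theta_N}\mathbf P_{\theta'}\big\{|\widetilde\gamma-\gamma'|\geq tN^{-\rho}\big\}\geq\frac12-Ct .$$

*The infimum is over all estimators based on $y_1,\ldots,y_N$, including those that use $\sigma$ and the distribution of the innovations.*

*If the innovations have a density with finite Fisher information instead of being integers, then the same bound holds for every $\gamma>0$ with $\rho$ replaced by $1/2$.*

Proof. See Appendix C. □□□

For example, take $\gamma=1.8$. With Gaussian innovations the optimal error is of order $N^{-0.5}$. With $\pm1$ innovations, which give exactly the same covariances, it is of order $N^{-0.9}$. For $\pm1$ innovations it is $N^{-1}$ at both $\gamma=2$ and $\gamma=2.99$, but $N^{-1.505}$ at $\gamma=3.01$.

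## 6 Conclusion

For the fractional differencing model with integer innovations in Gaussian white noise, the optimal rate for estimating $\gamma$ has been found for all $\gamma$ other than the odd integers. Above $\gamma=1$ it is faster than $N^{-1/2}$, so second order properties do not determine the difficulty of the problem.

The results use the exact model (1), including its start from rest. They are also asymptotic: the coherence $\kappa$ in (5) is very small when the noise is strong, and the record length required is then large. The optimal constant on the flat sections has not been determined. Nor has the rate at odd $\gamma$, where the noise in (4) becomes logarithmically correlated. The analogy with [9] suggests that it may depend there on the noise level.

## Appendix A Proof of the Convergence Rate

For $m=0$ the result is Lemma 1, so let $m\geq1$. The refinement step is unaffected by a common rescaling of $y$ and $\widehat\alpha$, so take $\alpha=1$. The notation $O^*(n^a)$ means $O_P(n^a\log^Cn)$ for some $C$. Put $\delta_+=\max(\delta,0)$, so that $\rho=m-\delta_+$.

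At length $n$, measure the error of an estimate by

$$h_2=\widehat d-d,\qquad h_1=\log\widehat\alpha+h_2\log n,\qquad H=h_1D_1+h_2D_2 .$$

Then $\widehat\alpha J^{\widehat d}=e^HJ^d$. For $\beta>0$, the statement $h=O^*(n^{-\beta})$ is equivalent to the same bound on the errors in $\widehat\alpha$ and $\widehat d$. Define

$$s_k=\frac{\sin2\pi\eta_k}{2\pi\kappa},\qquad c_k=\frac{\cos2\pi\eta_k}{\kappa},$$

and, for $i,j=1,2$,

$$z_i=PD_ix,\qquad g_i=(J^{-\delta})^Tz_i,\qquad G=[\langle z_i,z_j\rangle],\qquad\zeta_n=G^{-1}[\langle g_i,s\rangle]_{i=1,2}.$$

The vectors $z_i$ and $g_i$ depend only on $\varepsilon$, while $s$ and $c$ depend only on $w$.

**Lemma A.1** *It holds that $\zeta_n=O_P(n^{-\rho})$. Suppose that $\tau>0$, that $\mu+\tau\leq\beta\leq\rho$, and that $h=O^*(n^{-\beta})$, where $h$ may depend on the data in any way. Then the error after one refinement step is*

$$h^+=\zeta_n+O^*(n^{-\beta-\tau}).$$

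Proof. *Size of the weights.* By Lemma D.3,

$$|D_ix|=O_P(n^d),\qquad|z_i-D_ix|=o_P(n^d),\qquad G^{-1}=O_P(n^{-2d}). \tag{A.1}$$

If $\delta\leq0$ then $\|PJ^{-\delta}\|\leq Cn^{-\delta}$ by Lemma D.1. If $\delta>0$, the sum of $J^{-\delta}u$ over a block is a difference of two entries of $J^{1-\delta}u$. By Cauchy–Schwarz it is at most $Cn^{1/2-\delta}|u|$ in magnitude. Summing over blocks gives $\|PJ^{-\delta}\|\leq CKn^{-\delta}$. Hence

$$|g_i|=O^*(n^{d-\delta})=O^*(n^{2d-m}), \tag{A.2}$$

with no logarithmic factor when $\delta\leq0$.

Now apply Lemma D.2 conditionally on $\varepsilon$. For $\delta\leq0$ it gives $\langle g_i,s\rangle=O_P(n^{2d-m})$. For $\delta>0$, since $\langle g_i,\eta\rangle=\sigma\langle z_i,w\rangle$, it gives

$$\langle g_i,s\rangle=\sigma\langle z_i,w\rangle+o_P(n^d)=O_P(n^d). \tag{A.3}$$

In both cases $\langle g_i,s\rangle=O_P(n^{2d-\rho})$, and so $\zeta_n=O_P(n^{-\rho})$.

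*Expansion of the phase.* The hypotheses imply $\delta_+\leq1/2-\tau$, $\tau\leq1/2\leq\mu$, and $d\geq\beta\geq1/2+\tau$. Write

$$\widehat T=e^{-H}(S+\eta)=S+\eta+\xi .$$

Kolmogorov's inequality gives $|S|_\infty=O_P(n^\mu)$, and $|\eta|_\infty=O^*(1)$. By Lemma D.1, $H$ has norm $O^*(n^{-\beta})$ as an operator for both $|\cdot|$ and $|\cdot|_\infty$. Therefore

$$|\xi|_\infty=O^*(n^{\mu-\beta})=O^*(n^{-\tau}),$$

$$|\xi+HS|_\infty=O^*(n^{\mu-2\beta}+n^{-\beta})=O^*(n^{\mu-\beta-\tau}).$$

Because $S_k$ is an integer, Taylor's theorem yields, uniformly in $k$,

$$\frac{\widehat\kappa}{\kappa}\widehat\eta_k=s_k-(HS)_k-(c_k-1)(HS)_k+O^*(n^{\mu-\beta-\tau}). \tag{A.4}$$

Similarly, using Lemma D.2 with constant weights,

$$\frac{\widehat\kappa}\kappa=\frac1n\sum_kc_k+O^*(n^{-\tau})=1+O^*(n^{-\tau}). \tag{A.5}$$

Take the inner product of (A.4) with $g_i$. Since $J^{-\delta}S=x$, the second term contributes $-\langle z_i,Hx\rangle=-(Gh)_i$. The third contributes

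$$-\sum_{j=1}^2h_j\sum_k(g_i)_k(D_jS)_k(c_k-1).$$

The inner sums do not involve $h$, and their weights depend only on $\varepsilon$. By Lemma D.2 and (A.2) this contribution is $O^*(n^{-\beta+2d-m+\mu+\delta_+})=O^*(n^{2d-\beta-\tau})$. The last term of (A.4) obeys the same bound by Cauchy–Schwarz. Using (A.5) and $\beta\leq\rho$,

$$\langle g_i,\widehat\eta\rangle=\langle g_i,s\rangle-(Gh)_i+O^*(n^{2d-\beta-\tau}). \tag{A.6}$$

*The regression.* The regressors actually used are $\widehat z_i=z_i+\sigma PD_iw$. Since $P$ has rank $K$, $\mathbf E|PD_iw|^2\leq K\|D_i\|^2$, so $|\widehat z_i-z_i|=O^*(1)$. Their Gram matrix is therefore $\widehat G=G+O^*(n^d)$.

Also $\widehat r=J^{-\delta}e^H\widehat\eta$, and $|\widehat\eta|=O_P(n^{1/2})$ by (A.5). Hence

$$\begin{aligned}\langle\widehat z_i,\widehat r\rangle-\langle g_i,\widehat\eta\rangle&=\langle g_i,(e^H-I)\widehat\eta\rangle+\langle\widehat z_i-z_i,PJ^{-\delta}e^H\widehat\eta\rangle\\&=O^*(n^{d-\delta+1/2-\beta}+n^{1/2-\delta})=O^*(n^{2d-m-\tau}).\end{aligned}$$

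As $\beta\leq m$, this is absorbed by the error term of (A.6). Substituting in $h^+=h+\widehat G^{-1}[\langle\widehat z_i,\widehat r\rangle]_i$ and using (A.1) completes the proof. □□□

**Proof of Theorem 1.** With probability tending to one, the pilot selects the correct $m$ and one of at most two values of $\tau$, each satisfying $\mu+2\tau\leq\rho$. It suffices to treat each such value as fixed.

The pilot error is $O_P(N^{-1/2})=O_P(n_{j_0}^{-\mu-\tau})$. By Lemma A.1, a step at length $n_j$ turns an error $O^*(n_j^{-\mu-\tau})$ into an error $O^*(n_j^{-\mu-2\tau})$. For $j\geq1$, by (6), this is $O^*(n_{j-1}^{-\mu-\tau})$, as the next step requires. The error after the steps (6) is thus $O^*(N^{-\mu-2\tau})$.

Each further step increases the exponent by $\tau$ until it reaches $\rho$. Since $\rho-\mu\leq1/2$, this has happened before the last step. Consequently the final error is

$$h=\zeta_N+O^*(N^{-\rho-\tau})=O_P(N^{-\rho}), \tag{A.7}$$

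which gives both bounds.

For uniformity it suffices to consider an arbitrary sequence $\theta_N\in\Theta_N$. The constants in Appendix D are locally uniform and $N^{d_N-d}\to1$, so the proof is unchanged when $\delta\neq0$. If $\delta=0$, then $\delta_N=O(N^{-1/2})$ may have either sign. However, $\sum_{j\leq N}|\psi_j(\pm\delta_N)|$ stays bounded, so the argument for $\delta\leq0$ applies. □□□

## Appendix B Proof of Asymptotic Mixed Normality and Efficiency

Proof. Again take $\alpha=1$, and put

$$Z_N=\frac{[\langle D_ix,w\rangle]_i}{\sigma N^d},\qquad\mathcal I_N=\frac{[\langle D_ix,D_jx\rangle]_{i,j}}{\sigma^2N^{2d}} .$$

By (A.1) and the independence of $w$ and $\varepsilon$, $\langle z_i-D_ix,w\rangle=o_P(N^d)$. Combining this with (A.1), (A.3) and (A.7),

$$N^dh=\mathcal I_N^{-1}Z_N+o_P(1). \tag{B.1}$$

Given $\varepsilon$, the vector $Z_N$ is exactly $\mathcal N(0,\mathcal I_N)$. By Lemma D.3, $\mathcal I_N$ converges in distribution to an almost surely positive definite matrix. The $(2,2)$ entry of the inverse of that matrix is $\sigma^2/(\sigma_\varepsilon^2\mathcal J_d)$. Since $\widehat\gamma_N-\gamma=2h_2$, the stated limit follows on replacing $\sigma$ by $\sigma/\alpha$.

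Now suppose that $\varepsilon$ and $\sigma$ are known. The log likelihood ratio for the local alternative $h=N^{-d}u$, $u\in\mathbf R^2$, is

$$\frac{\langle(e^H-I)x,w\rangle}{\sigma}-\frac{|(e^H-I)x|^2}{2\sigma^2}=u^TZ_N-\frac12u^T\mathcal I_Nu+o_P(1),$$

because $|(e^H-I-H)x|=O^*(N^{-d})$. This experiment is therefore locally asymptotically mixed normal. The convolution theorem for such experiments [18] states that, given the limiting information $\mathcal I$, the limit law of any regular estimator is $\mathcal N(0,\mathcal I^{-1})$ convolved with a further distribution. The expansion (B.1) characterises the estimators for which this further distribution is a point mass at zero. □□□

## Appendix C Proof of the Lower Bound

### C.1 Reduction to a score bound

Let $a$ range over $[d,d+N^{-\rho}]$, and consider the observations $y=\alpha(a)J^a\varepsilon+\sigma w$, where $\alpha(d)=\alpha$. Suppose that for each $a$ there is a random variable $V$ such that

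$$\frac{\mathrm d}{\mathrm da}\mathbf E\{F(y)\}=\mathbf E\{VF(y)\},\qquad\mathbf E\{V^2\}\leq CN^{2\rho}, \tag{C.1}$$

for all smooth compactly supported $F$ on $\mathbf R^N$. Then the laws at $a=d$ and $a=d+tN^{-\rho}$ are within $Ct$ in total variation, while their exponents differ by $2tN^{-\rho}$. Under one of them, any estimator errs by at least $tN^{-\rho}$ with probability at least $(1-Ct)/2$. For the choices of $\alpha(a)$ below, both parameters lie in $\Theta_N$ for large $N$. It therefore suffices to establish (C.1).

*The case $d<1/2$.* Take $\alpha(a)=\alpha$. Gaussian integration by parts gives $V=(\alpha/\sigma)\langle\Lambda J^a\varepsilon,w\rangle$, and $\mathbf E\{V^2\}\leq CN$ by Lemma D.1.

*The case of a density $f_\varepsilon$.* Take $\alpha(a)=\alpha$ and $\rho=1/2$. Since $(\Lambda\varepsilon)_k$ involves only earlier innovations, integration by parts in $\varepsilon_k$ gives

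$$V=-\sum_k(\Lambda\varepsilon)_k\frac{f_\varepsilon'(\varepsilon_k)}{f_\varepsilon(\varepsilon_k)} .$$

The terms are martingale differences of bounded variance, so $\mathbf E\{V^2\}\leq CN$.

*The case $m\geq1$, $d\leq m$.* Take $\alpha(a)=\alpha N^{d-a}$, so that the derivative of the signal is $\alpha(a)D_2J^a\varepsilon$. Then $V=(\alpha(a)/\sigma)\langle D_2J^a\varepsilon,w\rangle$, and $\mathbf E\{V^2\}\leq CN^{2d}$ by Lemma D.1.

### C.2 The flat sections

It remains to treat $m<d<m+1/2$ with $m\geq1$. Again take $\alpha(a)=\alpha N^{d-a}$. Fix $a$, and put $b=a-m$ and $\varsigma=\sigma/\alpha(a)$. For large $N$ these lie in fixed compact subsets of $(0,1/2)$ and $(0,\infty)$.

After rescaling $F$, the task is to find $V$ with $\mathbf E\{V^2\}\leq CN^{2m}$ and

$$\mathbf E\langle\nabla F(y),J^bu\rangle=\mathbf E\{VF(y)\},\qquad y=J^bS+\varsigma w,\qquad u=D_2S. \tag{C.2}$$

Extend $\varepsilon$ and $w$ to infinite sequences. The function $F$ always acts on the first $N$ coordinates.

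**Step 1: interchangeable words.** Choose two values $v_0\neq v_1$ that the innovations take with positive probability. The Prouhet polynomial [1]

$$Q(z)=\prod_{i=0}^{m-1}\big(1-z^{2^i}\big)$$

has $2^m$ coefficients, half equal to $1$ and half to $-1$. It has a zero of order exactly $m$ at $z=1$.

Let the word $\mathsf A$ have $v_0$ at the positive coefficients and $v_1$ at the negative ones. Let $\mathsf B$ be the word with $v_0$ and $v_1$ exchanged. Their difference has generating polynomial

$$(v_1-v_0)Q(z)=(1-z)^mQ_1(z),\qquad\chi\triangleq Q_1(1)\neq0 .$$

Fix $M$ such that $(M+1)(1-2b)\geq2$ throughout the range of $b$, and put $\ell=M2^m$. For $t=0,\ldots,M$, let $\mathsf W_t$ consist of $t$ copies of $\mathsf B$ followed by $M-t$ copies of $\mathsf A$. These words have equal probability.

Divide the innovations into blocks of length $\ell$, with block $i\leq\lceil N/\ell\rceil$ starting at $k_i=(i-1)\ell+1$. Call block $i$ *active* if it equals one of the words, say $\mathsf W_{t_i}$. Let $I_i$ be the indicator of this event, and let $\omega=\mathbf E\{I_i\}>0$.

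Let $\mathcal G$ be generated by the $I_i$ and the contents of the inactive blocks. Given $\mathcal G$, the $t_i$ are independent and uniform on $\{0,\ldots,M\}$. Let $S^0$ be the value that $S$ would take if every active block were $\mathsf W_0$. It is $\mathcal G$ measurable, and

$$S=S^0+\sum_{i\ \mathrm{active}}\phi_{i,t_i}. \tag{C.3}$$

Here $\phi_{i,t}$ has generating polynomial $z^{k_i}Q_1(z)\sum_{j<t}z^{j2^m}$. It is supported in block $i$, and its entries are bounded and sum to $t\chi$.

With $\mathbf e_k$ the $k$th unit vector, define the infinite sequences

$$\Phi_{i,t}=J^b\phi_{i,t},\qquad p_i=\chi J^b\mathbf e_{k_i}.$$

Since $b<1/2$, they are square summable, with bounded norms.

**Step 2: moving the perturbation onto the active blocks.** Let $u^0=D_2S^0$ and $U_i=u^0_{k_i-1}$, with $U_1=0$. The variable $U_i$ is $\mathcal G$ measurable and depends only on blocks before the $i$th. By (C.3) and Lemma D.1,

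$$|u-u^0|^2\leq CN\log^2N,\qquad\sum_i\mathbf E\{U_i^2\}\leq\mathbf E|u^0|^2\leq CN^{2m}. \tag{C.4}$$

Let $\overline u$ equal $U_i$ throughout block $i$, and put $a_i=\ell U_i/(\chi\omega)$. On the first $N$ coordinates,

$$J^bu=\sum_{i\ \mathrm{active}}a_ip_i+r_1+r_2+r_3,$$

where

$$r_1=J^b(u-\overline u),\qquad r_2=J^b\Big(\overline u-\sum_i\ell U_i\mathbf e_{k_i}\Big),\qquad r_3=\sum_i\ell U_i\Big(1-\frac{I_i}\omega\Big)J^b\mathbf e_{k_i}.$$

Each remainder has $\mathbf E|r_j|^2\leq CN^{2m}$, for the following reasons.

- The increments of $u$ form the vector $D_2J^{m-1}\varepsilon$, whose mean square norm is at most $CN^{2m-1}\log^2N$. By (C.4), the same bound holds for $u-\overline u$. Thus $\mathbf E|r_1|^2\leq CN^{2m-1+2b}\log^2N$, and $2b<1$.
- The vector in parentheses in $r_2$ sums to zero on each complete block. Its partial sums are therefore at most $\ell|U_i|$ in magnitude on block $i$. Since $\|J^{b-1}\|\leq C$, it follows that $|r_2|^2\leq C\sum_iU_i^2$.
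- The terms of $r_3$ are martingale differences, so $\mathbf E|r_3|^2\leq C\sum_i\mathbf E\{U_i^2\}$.

The remainders depend only on $\varepsilon$. By Gaussian integration by parts, their contribution to (C.2) is represented by

$$V_1=\varsigma^{-1}\langle r_1+r_2+r_3,w\rangle,\qquad\mathbf E\{V_1^2\}\leq CN^{2m}.$$

**Step 3: replacing derivatives by differences.** Polynomials of degree at most $M$ are determined by their values on $\{0,\ldots,M\}$. There is therefore a function $f$ on this set such that

$$\sum_{t=0}^Mf(t)g(t)=\sum_{t=0}^Mg'(t)$$

for all such polynomials $g$. In particular $\sum_tf(t)=0$. For a function $g(t,r)$ that is differentiable in $r$, define

$$\mathcal Lg=\sum_{t=0}^M\Big[\frac{\partial g}{\partial r}(t,0)-f(t)g(t,0)\Big].$$

By construction, $\mathcal L$ annihilates $(t+r)^j$ for $0\leq j\leq M$.

For a square summable sequence $\Phi$, let

$$\mathcal E(\Phi)=\exp\Big(\frac{\langle\Phi,w\rangle}\varsigma-\frac{|\Phi|^2}{2\varsigma^2}\Big)$$

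be the likelihood ratio for a shift of $\varsigma w$ by $\Phi$. Put $L_i=\mathcal L\,\mathcal E(\Phi_{i,t}+rp_i)$, which is a function of $w$ alone.

Work conditionally on $\mathcal G$, writing $\mathbf E_{\mathcal G}$ for the expectation. For an active block $i$, let $y^{(i)}=y-\Phi_{i,t_i}$. The pair $(y^{(i)},w)$ is independent of $t_i$, and $y^{(i)}=y$ when $t_i=0$. Therefore

$$\begin{aligned}\mathbf E_{\mathcal G}\{\langle\nabla F(y),p_i\rangle-f(t_i)F(y)\}&=\frac1{M+1}\,\mathcal L\,\mathbf E_{\mathcal G}\{F(y^{(i)}+\Phi_{i,t}+rp_i)\}\\&=\frac1{M+1}\mathbf E_{\mathcal G}\{F(y^{(i)})L_i\}\\&=\mathbf E_{\mathcal G}\{F(y)\mathbf 1_{\{t_i=0\}}L_i\}.\end{aligned}$$

It follows that (C.2) holds with $V=V_1+V_2$, where

$$V_2=\sum_{i\ \mathrm{active}}a_i\big[f(t_i)+\mathbf 1_{\{t_i=0\}}L_i\big].$$

The $f(t_i)$ are conditionally independent, centred and bounded, and the $t_i$ are independent of $w$. Hence

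$$\mathbf E_{\mathcal G}\{V_2^2\}\leq C\sum_ia_i^2+2\sum_{i,j}|a_ia_j|\,|\mathbf E\{L_iL_j\}|. \tag{C.5}$$

**Step 4: summability of the correlations.** Since $\mathbf E\{\mathcal E(\Phi)\mathcal E(\Phi')\}=\exp(\langle\Phi,\Phi'\rangle/\varsigma^2)$,

$$\mathbf E\{L_iL_j\}=\mathcal L\mathcal L'\exp\big(\varsigma^{-2}\langle\Phi_{i,t}+rp_i,\;\Phi_{j,t'}+r'p_j\rangle\big),$$

where $\mathcal L'$ acts on $(t',r')$. Put $k=1+|i-j|$. By Lemma D.1, for $l$ in block $i$ and $l'$ in block $j$,

$$\langle J^b\mathbf e_l,J^b\mathbf e_{l'}\rangle=R_b(|l-l'|)=R_b(\ell|i-j|)+O(k^{2b-2}).$$

The entries of $\phi_{i,t}$ sum to $t\chi$. The exponent above therefore equals $(t+r)(t'+r')\varrho$, with

$$\varrho=\chi^2\varsigma^{-2}R_b(\ell|i-j|)=O(k^{2b-1}),$$

plus a polynomial in $(r,r')$ whose coefficients are $O(k^{2b-2})$. Dropping this polynomial changes the result by $O(k^{2b-2})$. In the power series of the remaining exponential, $\mathcal L$ annihilates all terms of order at most $M$. Thus

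$$|\mathbf E\{L_iL_j\}|\leq C\big(k^{2b-2}+k^{(M+1)(2b-1)}\big).$$

This is summable in $k$, because $b<1/2$ and by the choice of $M$. From (C.4) and (C.5),

$$\mathbf E\{V_2^2\}\leq C\sum_i\mathbf E\{a_i^2\}\leq CN^{2m}.$$

This establishes (C.2), and with it Theorem 3. □□□

## Appendix D Lemmata Required for the Proofs

**Lemma D.1** *The following bounds hold for $n\geq3$, locally uniformly in $a$ on the stated ranges.*

1. *For all $a$, $|\psi_j(a)|\leq C(j+1)^{a-1}$. For $a\geq0$, $\|J^a\|\leq Cn^a$. For $a\leq0$, $\|J^a\|\leq\sum_j|\psi_j(a)|\leq C$. The operator norm of $D_2$ is at most $3\log n$ for both $|\cdot|$ and $|\cdot|_\infty$.*
2. *For $a>1/2$, $\mathbf E|D_iJ^a\varepsilon|^2\leq Cn^{2a}$. For $0<a<1/2$, $\mathbf E|\Lambda J^a\varepsilon|^2\leq Cn$.*
3. *For $0<a<1/2$, the sums $R_a(k)\triangleq\sum_j\psi_j(a)\psi_{j+k}(a)$ satisfy*
$$R_a(k)\leq C(1+k)^{2a-1},\qquad|R_a(k+1)-R_a(k)|\leq C(1+k)^{2a-2}.$$

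Proof. The coefficient bound follows from $\psi_j(a)=\prod_{i=1}^j(1+(a-1)/i)$. Both operator norms of a triangular Toeplitz matrix are at most the absolute sum of its first column. For $a\geq0$ this sum is $\psi_{n-1}(a+1)$. For $-1\leq a\leq0$ it is at most $2$, and more negative $a$ follow by multiplication. This proves the first part.

For $a>0$, the $j$th coefficient of $\Lambda J^a$ is

$$\frac{\partial\psi_j(a)}{\partial a}=\psi_j(a)\sum_{i=0}^{j-1}\frac1{a+i}=\psi_j(a)\big[\log(j+1)+C_a+o(1)\big], \tag{D.1}$$

for a constant $C_a$. The coefficients of $D_iJ^a$ are therefore bounded by

$$C(j+1)^{a-1}\Big(1+\log\frac n{j+1}\Big). \tag{D.2}$$

Summing squares in (D.1) and (D.2) gives the second part. The third follows from the classical formulae [15]

$$R_a(0)=\frac{\Gamma(1-2a)}{\Gamma(1-a)^2},\qquad R_a(k+1)=\frac{k+a}{k+1-a}R_a(k).$$

□□□

**Lemma D.2** *With $s$ and $c$ as in Appendix A, every fixed $g\in\mathbf R^n$ satisfies*

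$$\mathbf E\{\langle g,s\rangle^2\}+\mathbf E\{\langle g,c-1\rangle^2\}\leq Cn^{2\delta_+}|g|^2 .$$

*If $\delta>0$, there is $\delta'<\delta$ such that $\mathbf E\{\langle g,s-\eta\rangle^2\}\leq Cn^{2\delta'}|g|^2$.*

Proof. Put $\Sigma_{kl}=\mathbf E\{\eta_k\eta_l\}$ and $\lambda_k=\exp(2\pi^2(v-\Sigma_{kk}))$. By Lemma D.1, $0\leq\lambda_k-1\leq Ck^{2\delta-1}$. If $\delta\leq0$, the absolute row sums of $\Sigma$ are bounded. If $\delta>0$, then $0\leq\Sigma_{kl}\leq C(1+|k-l|)^{2\delta-1}$. In both cases the absolute row sums are at most $Cn^{2\delta_+}$.

The Gaussian characteristic function gives $\mathbf E\{c_k\}=\lambda_k$, $\mathbf E\{s_k\eta_l\}=\lambda_k\Sigma_{kl}$, and

$$\operatorname{Cov}(c_k,c_l)=\lambda_k\lambda_l\big[\cosh(4\pi^2\Sigma_{kl})-1\big],\qquad\mathbf E\{s_ks_l\}=\lambda_k\lambda_l\frac{\sinh(4\pi^2\Sigma_{kl})}{4\pi^2}.$$

Both displayed expressions are at most $C|\Sigma_{kl}|$ in magnitude. The norm of a symmetric matrix is at most its largest absolute row sum, and $\sum_k(\lambda_k-1)^2\leq Cn^{2\delta_+}$. This proves the first assertion.

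For the second, write

$$s_k-\eta_k=(s_k-\lambda_k\eta_k)+(\lambda_k-1)\eta_k .$$

The first term has covariances $O(|\Sigma_{kl}|^3)$. The second has covariances at most $Cl^{2\delta-1}(1+|k-l|)^{2\delta-1}$. Using Cauchy–Schwarz for the latter, both matrices have absolute row sums at most

$$C\sum_{j=1}^nj^{4\delta-2}\leq Cn^{\max(4\delta-1,0)}\log n .$$

Since $\max(4\delta-1,0)<2\delta$, the result follows. □□□

Functional limit theorems of the next kind are given in [21, 19]. Only an $L^2$ version is needed here.

**Lemma D.3** *Let $d>1/2$. The pair of step functions $t\mapsto n^{1/2-d}(D_ix)_{\lceil nt\rceil}$, $i=1,2$, converges in distribution in $L^2[0,1]\times L^2[0,1]$ to $\sigma_\varepsilon(B_d,\;B_d^*+C_dB_d)$. The two limit functions are almost surely linearly independent. Furthermore, $|(I-P)D_ix|=o_P(n^d)$.*

Proof. The step functions equal $n^{-1/2}\sum_lk_{i,n}(t,l/n)\varepsilon_l$, with kernels

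$$k_{i,n}(t,u)=n^{1-d}(D_iJ^d)_{\lceil nt\rceil,\lceil nu\rceil}.$$

By $\psi_j(d)\sim j^{d-1}/\Gamma(d)$ and (D.1), these converge, uniformly away from the diagonal, to the kernels of the stated limits. By (D.2) and $d>1/2$, a thin strip about the diagonal has uniformly small square integral. The kernels therefore converge in $L^2([0,1]^2)$.

The mean square norm of the function generated by a kernel, after averaging the kernel over the cells in $u$, is at most $\sigma_\varepsilon^2$ times the squared $L^2$ norm of the kernel. It thus suffices to treat finite linear combinations of indicators of rectangles. For these, convergence is the multivariate central limit theorem.

The averaging operators $P$ are contractions that converge strongly to the identity on $L^2[0,1]$, and hence uniformly on compact sets. Tightness then gives the last assertion.

Finally, suppose that a nontrivial combination of the limit functions vanishes. Integrating it from $0$ to $t$ gives $k*B=0$ on $[0,1]$, where $k(t)=t^{d-1}(a_1+a_2\log t)$ and $(a_1,a_2)\neq0$. Titchmarsh's theorem [25] states that two integrable functions whose convolution vanishes on $[0,1]$ must vanish almost everywhere on intervals $[0,t_1]$ and $[0,t_2]$ with $t_1+t_2\geq1$. Since $k$ vanishes on no interval, $B$ would vanish on $[0,1]$. This event has probability zero. □□□

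**Proof of Lemma 1.** For $j\geq p$,

$$J^{-j}y=\alpha J^{d-j}\varepsilon+\sigma J^{-j}w .$$

Both matrices have bounded norm. Hence $|J^{-j}y|^2$ is a quadratic form in independent centred variables with finite fourth moments, whose matrix has squared Frobenius norm $O(N)$. Its variance is therefore $O(N)$.

For $b>0$, Lemma D.1 gives $\sum_kk\,\psi_k(-b)^2<\infty$, and Parseval's identity gives

$$\sum_k\psi_k(-b)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|2\sin(t/2)|^{2b}\,\mathrm dt=A(b).$$

Consequently $E_j=\overline E_j+O_P(N^{-1/2})$, where $\overline E_j$ is the right side of (2).

Put $b=p-d$. From $A(b+1)/A(b)=2(2b+1)/(b+1)$ it follows that

$$\overline E_p-\overline E_{p+1}=\alpha^2\sigma_\varepsilon^2\frac{A(b)}{A(p)}\frac{d}{(b+1)(2p+1)}>0,$$

$$\frac{\overline E_{p+1}-\overline E_{p+2}}{\overline E_p-\overline E_{p+1}}=\frac{p+1}{2p+3}\cdot\frac{2b+1}{b+2}.$$

The second equation determines $d$, the first then determines $\alpha$, and (2) determines $\sigma$. Each is a smooth function of $(\overline E_p,\overline E_{p+1},\overline E_{p+2})$ near the true value. This proves the lemma, locally uniformly in $\theta$. □□□

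## References

[1] J.-P. Allouche and J. Shallit, *The ubiquitous Prouhet–Thue–Morse sequence*, in Sequences and their Applications, Springer, 1999, pp. 1–16.

[2] J. Barnes and D. Allan, *A statistical model of flicker noise*, Proceedings of the IEEE, 54 (1966), pp. 176–178.

[3] P. Chigansky and M. Kleptsyna, *Estimation of the Hurst parameter from continuous noisy data*, Electronic Journal of Statistics, 17 (2023).

[4] R. Dahlhaus, *Efficient parameter estimation for self-similar processes*, Annals of Statistics, 17 (1989), pp. 1749–1766.

[5] R. A. Davis and M. Rosenblatt, *Parameter estimation for some time series models without contiguity*, Statistics and Probability Letters, 11 (1991), pp. 515–521.

[6] R. Fox and M. S. Taqqu, *Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series*, Annals of Statistics, 14 (1986), pp. 517–532.

[7] F. Gamboa and E. Gassiat, *Blind deconvolution of discrete linear systems*, Annals of Statistics, 24 (1996), pp. 1964–1981.

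[8] C. Garban, *Invisibility of the integers for the discrete Gaussian chain via a Caffarelli–Silvestre extension of the discrete fractional Laplacian*, arXiv preprint, 2023.

[9] C. Garban and A. Sepúlveda, *Statistical reconstruction of the GFF and KT transition*, Journal of the European Mathematical Society, 26 (2024).

[10] E. Gassiat and E. Gautherat, *Speed of convergence for the blind deconvolution of a linear system with discrete random input*, Annals of Statistics, 27 (1999), pp. 1684–1705.

[11] L. Giraitis and D. Surgailis, *A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate*, Probability Theory and Related Fields, 86 (1990), pp. 87–104.

[12] A. Gloter and M. Hoffmann, *Estimation of the Hurst parameter from discrete noisy data*, Annals of Statistics, 35 (2007), pp. 1947–1974.

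[13] C. W. J. Granger and R. Joyeux, *An introduction to long-memory time series models and fractional differencing*, Journal of Time Series Analysis, 1 (1980), pp. 15–29.

[14] M. Hallin, M. Taniguchi, A. Serroukh and K. Choy, *Local asymptotic normality for regression models with long-memory disturbance*, Annals of Statistics, 27 (1999), pp. 2054–2080.

[15] J. R. M. Hosking, *Fractional differencing*, Biometrika, 68 (1981), pp. 165–176.

[16] J. Hualde and P. M. Robinson, *Gaussian pseudo-maximum likelihood estimation of fractional time series models*, Annals of Statistics, 39 (2011), pp. 3152–3181.

[17] C. M. Hurvich, E. Moulines and P. Soulier, *Estimating long memory in volatility*, Econometrica, 73 (2005), pp. 1283–1328.

[18] P. Jeganathan, *On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal*, Sankhyā A, 44 (1982), pp. 173–212.

[19] S. Johansen and M. Ø. Nielsen, *Weak convergence to derivatives of fractional Brownian motion*, Econometric Theory, 40 (2024).

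[20] D. G. Kendall, *Hunting quanta*, Philosophical Transactions of the Royal Society A, 276 (1974), pp. 231–266.

[21] D. Marinucci and P. M. Robinson, *Weak convergence of multivariate fractional processes*, Stochastic Processes and their Applications, 86 (2000), pp. 103–120.

[22] B. Ninness, *Analysis of wavelet based maximum likelihood estimation of 1/f noise*, Technical Report EE9351, Department of Electrical and Computer Engineering, University of Newcastle, Australia.

[23] P. M. Robinson, *Efficiency improvements in inference on stationary and nonstationary fractional time series*, Annals of Statistics, 33 (2005), pp. 1800–1842.

[24] M. S. Taqqu, *Weak convergence to fractional Brownian motion and to the Rosenblatt process*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 31 (1975), pp. 287–302.

[25] E. C. Titchmarsh, *The zeros of certain integral functions*, Proceedings of the London Mathematical Society, 25 (1926), pp. 283–302.

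[26] G. Wornell and A. Oppenheim, *Estimation of fractal signals from noisy measurements using wavelets*, IEEE Transactions on Signal Processing, 40 (1992), pp. 611–623.
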